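\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algcompatible}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\cube}{\{\pm1\}}

\title{The price of missing entries in\\ model-free online change-point detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online detection of a change between two unknown distributions on $\RR^d$, at distance at least $\Delta$ in Gaussian Maximum Mean Discrepancy, when each entry is missing independently with a known probability $q$. On complete data, random features solve this problem with a state and a delay that do not depend on $d$, which is the principle behind the NEWMA algorithm. We prove that missing entries make this impossible for \emph{every} algorithm. Already for $\Delta=1/2$ and binary data, a detector that carries $S$ bits from one sample to the next has worst-case delay $\exp(\Omega(\min\{\sqrt{qd},\,qd/S\}))$. In this binary setting, for fixed $q\le 1/2$ and $\sqrt d\log d\lesssim S\le d$, the exponent is tight up to a factor $\log^2 d$. The obstacle is memory alone: a detector that stores samples has a dimension-free delay for every $q<1$. As the false alarm probability $\alpha$ tends to $0$, the minimax delay for $q<1/2$ and $\Delta\le1/2$ is $\log(1/\alpha)/((1-q)\Delta^2)$ up to a factor $1+\Delta^2$, as in dimension one. For $q\ge1/2$ and large $d$, the exponent of $1/\Delta$ becomes $2q/(1-q)$.
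\end{abstract}

\section{Introduction}

A model-free detector monitors a data stream and raises an alarm when its distribution changes, knowing neither the old distribution nor the new one. In high dimension, the memory of such a detector matters as much as its delay. Keriven, Garreau and Poli~\cite{KGP} showed that no sample needs to be stored: their algorithm, NEWMA, keeps only two running averages of random features. In their conclusion, they raise the question of whether this approach is robust to missing data.

In this paper we answer that question, for random features and for all other methods with a small state. The answer is negative, although the information needed to detect the change is still present in the data.

\subsection{Framework: incomplete samples, delay and memory}

Let $x_1,x_2,\ldots$ be independent vectors of $\RR^d$, with law $P$ up to an unknown time $\nu$ and law $Q$ afterwards. The size of the change is the Maximum Mean Discrepancy (MMD)~\cite{Gretton},
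\[
\MMD^2(P,Q)=\iint\kappa(x,x')\dd\mu(x)\dd\mu(x'),\qquad \mu=Q-P,\qquad \kappa(x,x')=e^{-\norm{x-x'}^2/2}.
\]
Any other bandwidth reduces to this one by rescaling. The detector sees only the \textbf{incomplete sample} $y_t=(M_t,(x_t)_{M_t})$. The mask $M_t\subset[d]$ contains each coordinate with a known probability $p=1-q>0$, independently of everything else. Thus a sample has $qd$ missing entries on average, and is complete with probability $p^d$. We write $\bar P$ for the law of $y$ when $x\sim P$.

A detector is a possibly randomized rule that may flag each time $t$, based on $y_1,\ldots,y_t$. Let $\alpha\in(0,1/4]$ and $\Delta\in(0,1/2]$. The detector has \textbf{level $\alpha$ and delay $B$ for changes of size $\Delta$} if:
\begin{enumerate}[label=(\roman*)]
\item when there is no change, for every $P$ and $t$, it flags a time in $(t,t+B]$ with probability at most $\alpha$;
\item for some \emph{burn-in} $\nu_0$, whenever $\nu\ge\nu_0$ and $\MMD(P,Q)\ge\Delta$, it flags a time in $(\nu,\nu+B]$ with probability at least $3/4$.
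\end{enumerate}
Condition (i) implies a mean time to false alarm of at least $B/(4\alpha)$. We speak of \emph{binary data} when (i) and (ii) are required only for $P,Q$ supported on $\cube^d$.

A detector has \textbf{$S$ bits of memory} if it has $2^S$ states, and its new state and flag are functions of the previous state, of $y_t$, of $t$, and of a random seed independent of the data. The clock, the seed and the computations made on the current sample are free. In particular, the parameters of random features are not counted, in line with their optical implementation in~\cite{KGP}.

\subsection{Generalized moments on complete data}

NEWMA monitors the mean of a feature map $\Psi$ that is drawn before seeing the data. With $m$ random Fourier features~\cite{RR}, $\norm{\EE_P\Psi-\EE_Q\Psi}^2$ is within $O(m^{-1/2})$ of $\MMD^2(P,Q)$ with high probability, in any dimension. Hence, for $q=0$ and fixed $\Delta$ and $\alpha$, a constant number of features kept at constant precision gives a detector whose memory and delay are both independent of $d$. One may hope to retain this by rescaling the features or by imputing the missing values. We show that no such repair exists.

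\subsection{Contributions and outline}

In Sec.~\ref{sec:memory} we prove our main result: with $S$ bits of memory, the delay is exponential in $\min\{\sqrt{qd},qd/S\}$, even for changes of constant size. For fixed $q>0$, a delay polynomial in $d$ thus requires $\Omega(d/\log d)$ bits, nearly the size of a raw sample. Conversely, $O(d\log d)$ bits give a constant delay. For binary data and fixed $q\le1/2$, we match the exponent $d/S$ up to logarithms. We also show that bounded features drawn independently of the data lose the signal, whatever their number. Table~\ref{tab} summarizes the bounds.

In Sec.~\ref{sec:delay} we remove the memory constraint. We build a detector with a non-asymptotic, dimension-free delay, and prove lower bounds that match its leading term: in the constant when $q<1/2$ and $\Delta$ is small, and in the exponent of $\Delta$ when $q\ge1/2$. Proofs are in the appendix.

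\begin{table}[h]
\caption{\label{tab}Memory and worst-case delay for $\Delta=1/2$, $\alpha=1/4$ and fixed $q$.}
\centering\small
\begin{tabular}{lll}
\textbf{DETECTOR} & \textbf{MEMORY} & \textbf{DELAY}\\ \hline
\emph{Complete data:} random features & $O(1)$ & $O(1)$\\ \hline
\emph{Missing entries:} & & \\
Any detector (Th.~\ref{thm:memory}) & $S$ & $\exp(\Omega(\min\{\sqrt d,d/S\}))$\\
Binary data, $q\le 1/2$ (Th.~\ref{thm:match}) & $\sqrt d\log d\lesssim S\le d$ & $\exp(O((d/S)\log^2d))$\\
Stored samples (Th.~\ref{thm:match}) & $O(d\log d)$ & $O(1)$
\end{tabular}
\end{table}

\section{Related Work}

On complete data, kernel detectors include Scan-$B$~\cite{ScanB}, NEWMA~\cite{KGP}, and the random feature method of Kalinke and Gavioli-Akilagun~\cite{KG}, whose delay is minimax optimal up to logarithms. With missing entries, there are methods for data near a manifold~\cite{XHW}, for changes in the mean~\cite{FWS}, and for offline graph-based testing~\cite{LC}. Zeng, Adams and Bodenham~\cite{ZAB} give an MMD test that keeps its level under arbitrary missingness. We know of no earlier memory lower bound or minimax delay for kernel change detection with missing entries.

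Estimating the probability of a binary string from erased samples is known as \emph{lossy population recovery}~\cite{DRWY,MS}. Polyanskiy, Suresh and Wu~\cite{PSW} determined its sample complexity, including a transition at $q=1/2$ and the exponent $2q/p$; see also~\cite{DOS}. Our Lemma~\ref{lem:extra} and Th.~\ref{thm:lower}(ii) adapt their complex-analytic arguments, and the tree search in Th.~\ref{thm:match}(ii) comes from~\cite{DRWY}. What Sec.~\ref{sec:delay} adds is the passage from one fixed linear functional to the MMD between two unknown distributions, with no loss in the dimension or in the leading constant. Testing with a learned witness function is a known idea~\cite{Kubler,SR}.

Trade-offs between memory and sample size are known for parity learning~\cite{Raz} and for testing discrete distributions~\cite{DGKR}. Our lower bound goes through a communication problem related to set disjointness. The pairs used in its proof form a pattern matrix~\cite{Sherstov}, and approximating acceptance probabilities by polynomials goes back to Razborov~\cite{Razborov}. Those techniques also apply to quantum protocols, and stop at $S\approx\sqrt d$. To go further we prove Lemma~\ref{lem:key}, a kind of XOR lemma. Yu~\cite{Yu} proved a general XOR lemma for protocols with few rounds; we give a direct argument for our problem, which uses hypercontractivity as in~\cite{GKKRW}. The shape $\exp(d/S)$ parallels the trade-off between degree and weight for polynomials that approximate the OR function~\cite{BW,HV}.

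\section{The cost in memory}\label{sec:memory}

\subsection{A lower bound for all detectors}

\begin{theorem}[\textbf{Memory--delay lower bound}]\label{thm:memory}
There is a universal constant $c>0$ with the following property. Let $q\in(0,1)$ and $d,S\ge1$. If a detector with $S$ bits of memory has level $1/4$ and delay $B$ for changes of size $1/2$ on binary data, then, whatever its burn-in,
\[
B\ \ge\ \frac1{100}\exp\Big(c\,\min\Big\{\sqrt{qd},\ \frac{qd}{S}\Big\}\Big).
\]
\end{theorem}

The bound depends on the \emph{number} $qd$ of missing entries per sample. A vanishing fraction of missing entries is therefore enough to defeat every detector with a small state.

\subsection{The hard distributions}\label{sec:hard}

Let $C_0=2^{49}$; we make no attempt to optimize constants. Given integers $1\le k\le S$, set
\[
\Theta=\frac{kq}{4C_0S}.
\]
For $z\in\cube^d$, let $N_{z,\theta}$ be the law of $z$ after each sign is flipped independently with probability $\theta$. The hard instances mix these laws over $\theta$, around a center $z$ that is unknown to the detector.

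\begin{lemma}[\textbf{Matching moments}]\label{lem:pair}
Assume $Sk\le qd/(192C_0)$. There are probability measures $\lambda_0,\lambda_1$ on $[0,\Theta]$, with the same moments up to order $k$, such that for every $z$ the laws $P_z=\int N_{z,\theta}\dd\lambda_0$ and $Q_z=\int N_{z,\theta}\dd\lambda_1$ satisfy $\MMD(P_z,Q_z)\ge1/2$.
\end{lemma}

The next lemma is the core of the proof. It concerns one update of a detector, whose past and future may both depend on $z$ in an arbitrary way. It says that the effect of the current sample behaves like a polynomial of degree less than $k$ in $\theta$.

\begin{lemma}[\textbf{One update of a small state}]\label{lem:key}
Let $z$ be uniform on $\cube^d$, and let $\xi\in[2^S]$ have any joint law with $z$. Given $(z,\xi)$, let $y\sim\bar N_{z,\theta}$. For functions $f$ with values in $[2^S]$ and $G$ with values in $[0,1]$, set $\varphi(\theta)=\EE\,G(f(\xi,y),z)$. Then, whenever $0\le\theta\le\theta+kh\le\Theta$,
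\[
\Big|\sum_{j=0}^k(-1)^j\binom kj\varphi(\theta+jh)\Big|\le e^{-k}.
\]
\end{lemma}

Informally, the new state is too small to record the mask. It thus barely depends on whether a typical entry was observed, and so it barely depends on the value of that entry. The old state could help by pointing to the flipped entries, as the syndrome of an error-correcting code does on complete data. But it is too small to correct the erasures first.

\subsection{Consequence for random features}

Th.~\ref{thm:memory} applies to NEWMA when its averages are stored with $S$ bits in total. Taking more features does not restore the signal.

\begin{proposition}[\textbf{Data-independent features}]\label{prop:RF}
Let $q\in(0,1)$, and let $\Psi$ be a random map from incomplete samples to the unit ball of a Hilbert space. There are $P,Q$ on $\cube^d$, depending only on the law of $\Psi$, such that $\MMD(P,Q)\ge1/2$ and
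\[
\EE_\Psi\norm{\EE_{\bar P}\Psi-\EE_{\bar Q}\Psi}^2\le30\,e^{-c\sqrt{qd}},
\]
where $c>0$ is universal.
\end{proposition}

This covers any imputation rule fixed in advance, followed by any positive definite kernel bounded by one.

\subsection{Matching upper bounds}

\begin{theorem}[\textbf{Achievable trade-offs}]\label{thm:match}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For all $p,\Delta,\alpha$ there is a constant $C$ such that, for every $d$, some detector on $\RR^d$ with at most $Cd\log(2d)$ bits of memory has level $\alpha$ and delay at most $C$ for changes of size $\Delta$.
\item There is a universal $C$ such that, if $p\ge1/2$, $d\ge2$ and $C\sqrt d\log d\le S\le d$, some detector with $S$ bits of memory has level $1/4$ and delay at most $\exp(C(d/S)\log^2d)$ for changes of size $1/2$ on binary data.
\end{enumerate}
\end{theorem}

Part (i) runs the detector of the next section on quantized samples.

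\section{The cost in delay}\label{sec:delay}

We now let the detector store samples. Except in Th.~\ref{thm:lower}, the kernel may be any product $\kappa(x,x')=\prod_i\kappa_i(x_i,x_i')$ of positive definite kernels with values in $[0,1]$. Write $a_i(x,x')=1-\kappa_i(x_i,x'_i)$, and define the rate
\begin{equation}\label{eq:I}
I=\begin{cases}p\Delta^2&\text{if }p>1/2,\\ 2(\Delta^2/8)^{(1-p_0)/p_0}&\text{if }p\le1/2,\end{cases}
\end{equation}
where $p_0\in(0,p)$ is a free parameter. In this section $C$ depends only on $p$ and $p_0$.

\subsection{Kernels for incomplete samples}

Our starting point is the identity
\begin{equation}\label{eq:mask}
\EE_M\prod_{i\in M}(1-w_i/p)=\prod_{i=1}^d(1-w_i),\qquad w\in\mathbb C^d.
\end{equation}
If $p\ge1/2$, the product $\prod_{i\in M}(1-a_i/p)$ lies in $[-q/p,1]$. Since $\mu$ has total mass zero, the kernel
\begin{equation}\label{eq:A0}
A^0_M=2p\prod_{i\in M}(1-a_i/p)-(2p-1)
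\end{equation}
satisfies $|A^0_M|\le1$ and $\EE_M\iint A^0_M\dd\mu\dd\mu=2p\,\MMD^2(P,Q)$. Applying Pinsker's inequality for each mask gives, in every dimension,
\[
\KL(\bar Q\,\|\,\bar P)\ge p\,\MMD^2(P,Q)\qquad(p\ge1/2).
\]
This does not yet give a model-free test, since $A_M^0$ compares samples with the \emph{same} mask, and in high dimension masks rarely repeat. We therefore use a smoother kernel, which can be estimated across masks. Let $D_r=\{\zeta\in\mathbb C:|\zeta-r|\le r\}$.

\begin{lemma}[\textbf{Smoothed kernel}]\label{lem:kernel}
For $\eta\in(0,1/2]$, there is a conjugation-symmetric complex measure $\omega$ on $D_{p^2/2}$, depending only on $(p,p_0,\Delta,\eta)$ and of total variation at most $K=\eta^{-C}$, such that the real kernels $A_M=\int\prod_{i\in M}(1-\zeta a_i)\dd\omega(\zeta)$ satisfy $|A_M|\le1$ and
\[
\EE_M\iint A_M\dd\mu\dd\mu\ge2I-\eta\quad\text{whenever }\MMD(P,Q)\ge\Delta.
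\]
\end{lemma}

\subsection{Proposed detector}

The detector monitors a single generalized moment, which it learns from the stream. For incomplete samples $y,y',y''$ with masks $M,M',M''$, define
\begin{align*}
h_1(y,y')&=\int\prod_{i\in M\cap M'}\Big(1-\frac{\zeta a_i(x,x')}p\Big)\dd\omega(\zeta),\\
h_2(y,y',y'')&=\iint\prod_{i\in M\cap M'\cap M''}\Big(1-\frac{1-(1-\zeta a_i(x,x'))(1-\zeta'a_i(x',x''))}{p^2}\Big)\dd\omega(\zeta)\dd\omega(\zeta').
\end{align*}
Both involve only observed entries. The test in Fig.~\ref{alg} compares an old window with a recent window of length $\ell=2N_0+n$. The detector runs it every $w$ steps, leaving a gap of $w$ samples between the two windows. All parameters are set in App.~\ref{app:upper}.

\begin{figure}[h]
\begin{algorithmic}
\REQUIRE $2N_0+N_1$ old samples, $2N_0+n$ recent samples, margin $\eta$, level $\alpha'$
\FOR{$j=1,\ldots,N_0$, using two unused samples of each window}
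\STATE Let $y_j^-$ be old, $y_j^+$ be recent, and $y_j^\circ$ be old with probability $2/3$ and recent otherwise
\STATE $g_j(\cdot)=\frac12\big[h_1(\cdot,y_j^+)-h_1(\cdot,y_j^-)+h_2(\cdot,y^\circ_j,y_j^+)-h_2(\cdot,y^\circ_j,y_j^-)\big]$
\ENDFOR
\STATE Let $\hat g$ be the average of the $g_j$, clipped to $[-2,2]$
\STATE Let $\hat b$ be $\eta$ plus the average of $\hat g+\hat g^2/3$ over the $N_1$ remaining old samples
\IF{the sum of $\hat g-\hat g^2/6$ over the $n$ remaining recent samples is at least $n\hat b+\log(2/\alpha')$}
\STATE Raise a flag
\ENDIF
\end{algorithmic}
\caption{Witness test for incomplete samples (proposed).}\label{alg}
\end{figure}

\begin{theorem}[\textbf{Dimension-free delay}]\label{thm:upper}
Let $p\in(0,1]$ and $\varepsilon\in(0,1/2]$, and let $I$ be given by \eqref{eq:I}. In every dimension, the detector has level $\alpha$ and delay
\[
B\le(1+\varepsilon)\frac{\log(1/\alpha)}{I}+(\varepsilon\Delta)^{-C}
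\]
for changes of size $\Delta$, with burn-in at most $(\varepsilon\Delta)^{-C}\log(1/\alpha)$.
\end{theorem}

\begin{remark}
The level is guaranteed as soon as the $y_t$ are i.i.d., whatever the missingness mechanism. Known observation probabilities $p_i\ge p$ that vary across coordinates reduce to our setting by erasing further entries.
\end{remark}

\subsection{Optimality}

Let $B^\star$ be the smallest delay of a detector on $\RR^d$ with level $\alpha$ for changes of size $\Delta$, with no limit on memory or burn-in.

\begin{theorem}[\textbf{Lower bounds on the delay}]\label{thm:lower}
For the Gaussian kernel, let $\Gamma=\liminf_{\alpha\to0}B^\star/\log(1/\alpha)$.
\begin{enumerate}[label=(\roman*)]
\item For all $p$ and $d$, we have $\Gamma\ge1/\big(p\Delta^2(1+\Delta^2)\big)$.
\item If $p\le1/2$, $\Delta\le1/50$ and $d\ge8p^{-5}\log^3(1/\Delta)$, then $\Gamma\ge\frac14\big(10\Delta\log(1/\Delta)\big)^{-2q/p}$.
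\end{enumerate}
\end{theorem}

For $q<1/2$, Th.~\ref{thm:upper} and~\ref{thm:lower} show that deleting a fraction $q$ of the \emph{entries} costs the same factor $1/p$, to first order and for small changes, as deleting a fraction $q$ of the \emph{samples}. For $q\ge1/2$, letting $p_0\to p$ shows that the coefficient of $\log(1/\alpha)$ in high dimension is $\Delta^{-2q/p+o(1)}$ as $\Delta\to0$.

\section{Conclusion and outlooks}

When less than half of the entries are missing at random, the first-order minimax delay of kernel change detection grows by a factor of at most about two. The memory needed for a bounded delay, in contrast, grows from a constant to nearly the size of a sample. This rules out a version of NEWMA that is both light and robust to missing entries for all distributions.

Our results are worst-case, and the constants are too large to guide practice directly. It would be useful to find structural assumptions, such as low intrinsic dimension, under which a small state suffices. We also leave open the extension of Th.~\ref{thm:match}(ii) to real-valued data and to $q>1/2$, and the case of an unknown missingness mechanism.

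\begin{thebibliography}{99}\small
\bibitem{BW} A. Bogdanov and C. Williamson. Approximate bounded indistinguishability. \emph{ICALP}, 2017.
\bibitem{DOS} A. De, R. O'Donnell and R. Servedio. Sharp bounds for population recovery. \emph{Theory of Computing}, 2020.
\bibitem{Delyon} B. Delyon. Exponential inequalities for sums of weakly dependent variables. \emph{Electron. J. Probab.}, 2009.
\bibitem{DGKR} I. Diakonikolas, T. Gouleakis, D. Kane and S. Rao. Communication and memory efficient testing of discrete distributions. \emph{COLT}, 2019.
\bibitem{DRWY} Z. Dvir, A. Rao, A. Wigderson and A. Yehudayoff. Restriction access. \emph{ITCS}, 2012.
\bibitem{FWS} B. Follain, T. Wang and R. Samworth. High-dimensional changepoint estimation with heterogeneous missingness. arXiv:2108.01525, 2021.
\bibitem{GKKRW} D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. \emph{STOC}, 2007.
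\bibitem{Gretton} A. Gretton, K. Borgwardt, M. Rasch, B. Sch\"olkopf and A. Smola. A kernel two-sample test. \emph{JMLR}, 2012.
\bibitem{HV} X. Huang and E. Viola. Approximate degree, weight, and indistinguishability. \emph{ACM Trans. Comput. Theory}, 2022.
\bibitem{KG} F. Kalinke and S. Gavioli-Akilagun. Optimal online change detection via random Fourier features. arXiv:2505.17789, 2025.
\bibitem{KGP} N. Keriven, D. Garreau and I. Poli. NEWMA: a new method for scalable model-free online change-point detection. \emph{IEEE Trans. Signal Process.}, 68:3515--3528, 2020.
\bibitem{Kubler} J. K\"ubler, W. Jitkrittum, B. Sch\"olkopf and K. Muandet. A witness two-sample test. \emph{AISTATS}, 2022.
\bibitem{ScanB} S. Li, Y. Xie, H. Dai and L. Song. Scan $B$-statistic for kernel change-point detection. \emph{Sequential Analysis}, 2019.
\bibitem{LC} M. Liu and H. Chen. Graph-based change-point detection for partially observed high-dimensional data. arXiv:2609.06550, 2026.
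\bibitem{MS} A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. \emph{FOCS}, 2013.
\bibitem{NS} N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity}, 1994.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{PSW} Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. \emph{COLT}, 2017.
\bibitem{RR} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.
\bibitem{Raz} R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. \emph{FOCS}, 2016.
\bibitem{Razborov} A. Razborov. Quantum communication complexity of symmetric predicates. \emph{Izv. Math.}, 2003.
\bibitem{Sendov} Bl. Sendov. On the theorem and constants of H. Whitney. \emph{Constr. Approx.}, 3:1--11, 1987.
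\bibitem{SR} S. Shekhar and A. Ramdas. Nonparametric two-sample testing by betting. \emph{IEEE Trans. Inf. Theory}, 2024.
\bibitem{Sherstov} A. Sherstov. The pattern matrix method. \emph{SIAM J. Comput.}, 2011.
\bibitem{XHW} Y. Xie, J. Huang and R. Willett. Change-point detection for high-dimensional time series with missing data. \emph{IEEE J. Sel. Top. Signal Process.}, 2013.
\bibitem{Yu} H. Yu. Strong XOR lemma for communication with bounded rounds. \emph{FOCS}, 2022.
\bibitem{ZAB} Y. Zeng, N. Adams and D. Bodenham. MMD two-sample testing in the presence of arbitrarily missing data. arXiv:2405.15531, 2024.
\end{thebibliography}

\appendix

\section{Proofs of Theorems~\ref{thm:memory} and~\ref{thm:upper}}

\subsection{Matching moments (Lemma~\ref{lem:pair})}

Let $\theta_{\min}=\Theta/(16k^2)=q/(64C_0Sk)$, so that $d\theta_{\min}\ge3$. Transplant the Chebyshev polynomial of degree $k$ to $[\theta_{\min},\Theta]$, and let $\theta_0,\ldots,\theta_k$ be the points where it equals $\pm1$. Lagrange interpolation gives weights $c_j$ with $\pi(0)=\sum_jc_j\pi(\theta_j)$ for every polynomial $\pi$ of degree at most $k$. In particular $\sum_jc_j=1$. The $c_j$ alternate in sign, so $\sum_j|c_j|$ is the modulus of the transplanted polynomial at $0$. This is at most $\big(\frac{1+1/(4k)}{1-1/(4k)}\big)^k\le2$.

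Hence $Z=\sum_jc_j^+\le3/2$. The probability measures
\[
\lambda_0=\frac1Z\Big(\delta_0+\sum_jc_j^-\delta_{\theta_j}\Big),\qquad\lambda_1=\frac1Z\sum_jc_j^+\delta_{\theta_j}
\]
have the same moments up to order $k$. Moreover $\EE_{P_z}\kappa(z,\cdot)\ge2/3$, whereas
\[
\EE_{Q_z}\kappa(z,\cdot)\le\big(1-(1-e^{-2})\theta_{\min}\big)^d\le0.08.
\]
Since $\kappa(z,\cdot)$ has unit norm in the reproducing kernel Hilbert space, $\MMD(P_z,Q_z)\ge1/2$.\qed

\subsection{One update of a small state (Lemma~\ref{lem:key})}

Let $n=C_0S$, so that $h\le q/(4n)$, and let $\mathcal D$ be the alternating sum to be bounded.

\paragraph{Step 1: grouping the coordinates.} Give each coordinate a label, independently of the others and of $(z,\xi)$. The label is one of $4n$ \emph{groups} with probability $ph$ each, \emph{flipped} with probability $p\theta$, \emph{kept} with probability $p(1-\theta-nh)$, and \emph{erased} with probability $q-3nph$. These numbers are nonnegative and sum to one. Draw an independent uniform $u\in\cube^{4n}$. Set $z'_i=z_iu_g$ if $i$ is in group $g$, and $z'_i=z_i$ if $i$ is in no group. Given the labels and $z'$, the vector $u$ is still uniform, and it determines $z$.

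Independently, draw a uniform injection $g:[n]\times\cube\to[4n]$, which arranges $2n$ groups in $n$ pairs, a uniform selector $s\in\cube^n$, and a uniform tuple $T=(t_1,\ldots,t_k)$ of distinct elements of $[n]$. For an array $v\in\cube^{[n]\times\cube}$, let $y(v,s)$ be the incomplete sample that shows:
\begin{itemize}
\item $z'_iv_{l,s_l}$ on the coordinates $i$ of group $g(l,s_l)$, for each $l\in[n]$;
\item $z'_i$ on kept coordinates and $-z'_i$ on flipped coordinates.
\end{itemize}
All other entries are missing. Let $F(v,s)\in\RR^{2^S}$ be the basis vector with index $f(\xi,y(v,s))$.

Let $x$ be the true array, $x_{l,\pm}=u_{g(l,\pm)}$. For $U\subset[k]$, let $x^U$ be $x$ with both signs of pair $t_i$ reversed for each $i\in U$. Given $(z,\xi,g,s,T)$, the entries of $y(x^U,s)$ are independent. Each is missing with probability $q$, and shows $-z_i$ with probability $p(\theta+|U|h)$. Therefore
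\begin{equation}\label{eq:D}
|\mathcal D|=\Big|\EE\Big\langle G(\cdot,z),\sum_U(-1)^{|U|}\EE_sF(x^U,s)\Big\rangle\Big|\le\EE\Big\|\sum_U(-1)^{|U|}\EE_sF(x^U,s)\Big\|_1.
\end{equation}
From now on we condition on the labels and on $z'$.

\paragraph{Step 2: from values to masks.} The function $F$ depends on pair $l$ only through $(s_l,v_{l,s_l})$. With the other variables fixed, it equals $F_+(v_{l,+})$ if $s_l=1$ and $F_-(v_{l,-})$ otherwise. If $\sigma_\pm$ reverses the sign of $v_{l,\pm}$, then
\[
(1-\sigma_+\sigma_-)\,\EE_{s_l}F=(\sigma_--\sigma_+)\,\EE_{s_l}[s_lF],
\]
because both sides equal $\frac12(1-\sigma_+)F_++\frac12(1-\sigma_-)F_-$. Define
\[
H(v,T)=\big\|\EE_s[s_{t_1}\cdots s_{t_k}F(v,s)]\big\|_1\in[0,1].
\]
Applying the identity to each pair in $T$ bounds the norm in \eqref{eq:D} by a sum of $H(v,T)$ over $2^k$ distinct arrays $v$, which agree with $x$ outside these pairs. Hence
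\begin{equation}\label{eq:DH}
|\mathcal D|\le4^k\,\EE H(x^\circ,T),
\end{equation}
where $x^\circ$ is $x$ with the $2k$ entries of the pairs in $T$ replaced by fresh uniform signs.

\paragraph{Step 3: the new state does not record the mask.} For $V\subset[k]$ with $|V|\le k/2$, let $x^{(V)}$ be $x$ with fresh signs only in the pairs $t_i$, $i\in V$. We claim that
\begin{equation}\label{eq:HV}
\EE H(x^{(V)},T)\le2^k(2/C_0)^{k/4}.
\end{equation}
Condition on $\xi$, $g$, $x^{(V)}$ and $(t_i)_{i\in V}$. The other $t_i$ form a uniform subset $J$ of size $j=k-|V|\ge k/2$, among $n'\ge n/2$ pairs. By the triangle inequality we may also fix $s_{t_i}$ for $i\in V$. The components $F_m$ of $F$ are then indicator functions on $\cube^{n'}$, whose means $\pi_m$ sum to one. Apply Cauchy--Schwarz and Lemma~\ref{lem:bonami} with $\delta=k/S$:
\[
\EE_J\sum_m|\hat F_m(J)|\le\binom{n'}j^{-1/2}\delta^{-j/2}\sum_m\pi_m^{1/(1+\delta)}\le\Big(\frac{jS}{kn'}\Big)^{j/2}2^{S\delta}\le2^k\Big(\frac2{C_0}\Big)^{k/4}.
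\]
The second inequality uses $\binom{n'}j\ge(n'/j)^j$ and H\"older's inequality over the $2^S$ values of $m$.

\paragraph{Step 4: the old state does not reveal the modified pairs.} We now compare $x^\circ$ with the arrays $x^{(V)}$. Condition on $T$, on the groups $g(l,\pm)$ for $l\notin T$, on the vector $u'$ of values of $u$ at these groups, and on $\xi$. Let $R$ be the set of the $2n+2k$ other groups, and $\rho$ the conditional law of $u_R$. Its density with respect to the uniform law is at most $1/\PP(\xi\mid u')$. Since $\xi$ takes $2^S$ values, this is at most $2^{7S}$ outside an event of probability $2^{-6S}\le64^{-k}$. Assume that this bound holds.

Reveal the $2k$ groups $g(t_i,\pm)$ one at a time, each with its fresh sign, and update a law $\rho'$ that starts at $\rho$. Call a group \emph{bad} if one of its two values has probability less than $1/4$ under the current $\rho'$. If the revealed group is not bad, condition $\rho'$ on its value being the fresh sign. If it is bad, leave $\rho'$ unchanged.

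The density of $\rho'$ never exceeds $2^{7S}4^{2k}\le2^{11S}$, so its entropy is at least $|R|-11S$ bits. A bad group has entropy less than $5/6$ bit. By subadditivity, at most $66S$ groups are bad at any moment. The next group is uniform among at least $2n$ unrevealed ones, so it is bad with conditional probability at most $33/C_0$. Let $V$ be the set of $i\in[k]$ such that a group of pair $t_i$ was bad when revealed. A union bound over subsets of the $2k$ steps gives
\[
\PP(|V|>k/2)\le4^k(33/C_0)^{k/2}.
\]

Now condition on all of $g$. This does not change the law $\rho$ of $u_R$, since $(g,T)$ is independent of $(u,\xi)$. Each possible value $v$ of $x^\circ$ determines a set $V=V(v)$. Every conditioning above was on an event of probability at least $1/4$. So, with $\rho$-probability at least $16^{-k}$, the true array agrees with $v$ on all the pairs $t_i$, $i\notin V$. Thus
\[
\PP(x^\circ=v)=4^{-k}\le4^{-|V|}\le16^k\,\PP(x^{(V)}=v).
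\]
Summing over $v$ and removing the conditioning,
\[
\EE H(x^\circ,T)\le64^{-k}+4^k(33/C_0)^{k/2}+16^k\sum_{|V|\le k/2}\EE H(x^{(V)},T).
\]
With \eqref{eq:DH}, \eqref{eq:HV} and $C_0=2^{49}$, we obtain
\[
|\mathcal D|\le16^{-k}+16^k(33/C_0)^{k/2}+256^k(2/C_0)^{k/4}\le3\cdot16^{-k}\le e^{-k}.\tag*{\qed}
\]

\subsection{Memory--delay lower bound (Th.~\ref{thm:memory})}

Fix $\nu\ge\nu_0$, and add to the state one bit that records whether a flag has been raised after time $\nu$. We use Sec.~\ref{sec:hard} with $S'=\max\{S+1,\lceil\sqrt{qd}\rceil\}$ in place of $S$, and $k=\lfloor qd/(192C_0S')\rfloor\le S'$. Since $S'\le2\max\{S,\sqrt{qd}\}$, it suffices to prove $B\ge e^k/24$. We may assume $k\ge1$.

Draw $z$ uniformly. For $0\le i\le B$, let $\beta_i$ be the probability of a flag in $(\nu,\nu+B]$ when the samples follow $P_z$ up to time $\nu+i$ and $Q_z$ afterwards. We have $\beta_B\le1/4$ and, by Lemma~\ref{lem:pair}, $\beta_0\ge3/4$.

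Fix $i\ge1$ and condition on the seed. Let $\xi$ be the state at time $\nu+i-1$, and $f$ the update at time $\nu+i$. Let $G(m,z)$ be the probability that the extra bit is set at time $\nu+B$, starting from state $m$ at time $\nu+i$ with samples from $Q_z$. With $\varphi$ as in Lemma~\ref{lem:key},
\[
\beta_i-\beta_{i-1}=\int\varphi\dd(\lambda_0-\lambda_1).
\]
The function $\varphi$ is continuous. By Lemmas~\ref{lem:key} and~\ref{lem:whitney}, it is within $6e^{-k}$ of a polynomial of degree less than $k$ on $[0,\Theta]$. That polynomial has the same integral under $\lambda_0$ and $\lambda_1$, so $|\beta_i-\beta_{i-1}|\le12e^{-k}$. Averaging over the seed and summing over $i$ gives $1/2\le12Be^{-k}$.\qed

\subsection{Dimension-free delay (Th.~\ref{thm:upper})}\label{app:upper}

Set $\varepsilon'=\varepsilon/10$, $\eta=\varepsilon'I$ and $\alpha'=\alpha/(2+1/\varepsilon')$. With $K$ from Lemma~\ref{lem:kernel}, take
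\[
N_0=\Big\lceil\frac{160^2K^4}{\eta^2}\Big\rceil,\quad N_1=\Big\lceil\frac9{\eta^2}\log\frac{20}{\alpha'}\Big\rceil,\quad n=\Big\lceil\frac{\log(2/\alpha')}{I-4\eta}+\frac{24}{\eta^2}\Big\rceil,\quad w=\lceil\varepsilon'\ell\rceil.
\]
For a function $g$ of an incomplete sample, let $b(g)=\EE_{\bar P}[g+g^2/3]$ and $\mathcal J(g)=\EE_{\bar Q}[g-g^2/6]-b(g)$.

\paragraph{Step 1: level of the test.} Suppose that both windows follow $\bar P$, and condition on $\hat g$. By Hoeffding's inequality, $\hat b\ge b(\hat g)$ except with probability $\alpha'/20$. By Lemma~\ref{lem:delyon}, $\EE_{\bar P}\exp(\hat g-\hat g^2/6)\le e^{b(\hat g)}$. By Markov's inequality, the sum in Fig.~\ref{alg} reaches $nb(\hat g)+\log(2/\alpha')$ with probability at most $\alpha'/2$. So the test has level $\alpha'$.

\paragraph{Step 2: the ideal witness.} Suppose that the windows follow $\bar P$ and $\bar Q$, with $\MMD(P,Q)\ge\Delta$. Let $R=(2P+Q)/3$. For each mask $M$, let $R_M$ and $\mu_M$ be the marginals on $M$, and $u_M=\mathrm d\mu_M/\mathrm dR_M$. The kernel $A_M$ defines a self-adjoint operator of norm at most $1$ on $L^2(R_M)$. Set
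\[
g(M,\cdot)=\tfrac12(A_M+A_M^2)u_M.
\]
Since $|A_M|\le1$ and $\mu$ has total variation at most $2$, we have $|g|\le2$. For $t\in[-1,1]$ and $\pi=(t+t^2)/2$,
\[
2\pi-\pi^2-t=t^2\big(1-(1+t)^2/4\big)\ge0.
\]
The spectral theorem and Lemma~\ref{lem:kernel} then give, with inner products in $L^2(R_M)$,
\[
\mathcal J(g)=\EE_M\Big[\langle u_M,g\rangle-\tfrac12\norm g^2\Big]\ge\tfrac12\EE_M\langle u_M,A_Mu_M\rangle\ge I-\eta/2.
\]

\paragraph{Step 3: learning the witness.} The discs $D_r$ are convex, contain $0$ and increase with $r$. If $\zeta,\zeta'\in D_r$ with $r\le1$, then $(1-\zeta)(1-\zeta')$ is within $1-(1-r)^2$ of $(1-r)^2$, so $1-(1-\zeta)(1-\zeta')\in D_{2r}$. Hence every factor in $h_1$ and $h_2$ has modulus at most $1$, and $|g_j|\le2K^2$.

By \eqref{eq:mask}, used with $p$ and with $p^2$, the means of $h_1$ and $h_2$ over $M',M''$ are $A_M(x,x')$ and $A_M(x,x')A_M(x',x'')$. Since $y_j^\circ\sim\bar R$, we get $\EE g_j(y)=g(y)$ for each $y$. Clipping does not increase the error, so $\EE|\hat g(y)-g(y)|\le2K^2/\sqrt{N_0}$. On $[-2,2]$, the Lipschitz constants of $t-t^2/6$ and $t+t^2/3$ sum to $4$. Thus $\EE|\mathcal J(\hat g)-\mathcal J(g)|\le\eta/20$, and $\mathcal J(\hat g)\ge I-\eta$ with probability at least $9/10$.

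\paragraph{Step 4: power of the test.} By Hoeffding's inequality, each of the following fails with probability at most $1/20$: $\hat b\le b(\hat g)+2\eta$, and the recent average of $\hat g-\hat g^2/6$ is at least its mean minus $\eta$. With probability at least $4/5$, the sum thus exceeds $n\hat b$ by at least $n(I-4\eta)\ge\log(2/\alpha')$, and a flag is raised.

\paragraph{Step 5: the online detector.} Let $B=\ell+w$. An interval of length $B$ contains at most $2+1/\varepsilon'$ test times, so the level is $\alpha$. Let $\nu\ge2N_0+N_1+w$. The first test time $t\ge\nu+\ell$ satisfies $t<\nu+B$. Its recent window lies after the change and, thanks to the gap, its old window lies before it. So $t$ is flagged with probability at least $4/5$. The stated bounds follow from $(1+\varepsilon')/(1-4\varepsilon')\le1+\varepsilon$, since $1/\eta$ and $K$ are polynomial in $1/(\varepsilon\Delta)$.\qed

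\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:kernel}}

\begin{lemma}[\textbf{Extrapolation}]\label{lem:extra}
Let $r,r',\epsilon\in(0,1)$, $\zeta_0\in D_{r'}$ and $\beta=\max\{0,\frac{1/r-1/r'}{1/r'-1}\}$. There is a complex measure $\omega$ on $D_r$, of total variation at most $\epsilon^{-\beta}$, such that for every finite family of numbers $a_i\in[0,1]$,
\[
\Big|\prod_i(1-\zeta_0a_i)-\int\prod_i(1-\zeta a_i)\dd\omega(\zeta)\Big|\le\epsilon.
\]
\end{lemma}

\begin{proof}
If $\zeta_0\in D_r$, take a Dirac mass. Otherwise, note that a nonzero $\zeta$ is in $D_r$ if and only if $\mathrm{Re}(1/\zeta)\ge1/(2r)$. So $u_0=1/\zeta_0$ satisfies $1/(2r')\le\mathrm{Re}\,u_0<1/(2r)$. On the strip $1/2\le\mathrm{Re}\,u\le1/(2r)$ we have $|1-a_i/u|\le1$. The function $e^{\lambda(u-u_0)}\prod_i(1-a_i/u)$ is bounded and holomorphic there, so its value at $u_0$ is its mean under the harmonic measure of the strip seen from $u_0$. Choose $\lambda$ such that $e^{-\lambda(1/r'-1)/2}=\epsilon$. The left boundary line contributes at most $\epsilon$. On the right line, $|e^{\lambda(u-u_0)}|\le\epsilon^{-\beta}$. Let $\omega$ be the image under $u\mapsto1/u$ of the harmonic measure on the right line, weighted by $e^{\lambda(u-u_0)}$.
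\end{proof}

We first find a real kernel $A_M^0=\int\prod_{i\in M}(1-\zeta a_i)\dd\omega_0$ with $|A^0_M|\le1$ and $\EE_M\iint A_M^0\dd\mu\dd\mu\ge2I$, where $\omega_0$ has total variation at most $3$ and is supported on a disc $D_{r'}$ with $r'<1$.

For $p>1/2$, take \eqref{eq:A0} and $r'=1/(2p)$. For $p\le1/2$, apply Lemma~\ref{lem:extra} to $\zeta_0=1\in D_{1/2}$, with $r=p_0$ and $\epsilon=\Delta^2/8$. This gives $\beta=1/p_0-2$ and a measure $\omega_1$. Set
\[
A_M^0=\epsilon^\beta\,\mathrm{Re}\int\prod_{i\in M}(1-\zeta a_i/p)\dd\omega_1(\zeta),
\]
which has the required form with $r'=p_0/p$, and is bounded by $1$. By \eqref{eq:mask},
\[
\EE_M\iint A_M^0\dd\mu\dd\mu\ge\epsilon^\beta\big(\MMD^2(P,Q)-4\epsilon\big)\ge4\epsilon^{\beta+1}=2I.
\]

Now apply Lemma~\ref{lem:extra} to each $\zeta_0\in D_{r'}$, with $r=p^2/2$ and $\epsilon=\eta/30$. The resulting measures depend measurably on $\zeta_0$. Integrate them against $\omega_0$, symmetrize under conjugation, and divide by $1+\eta/10$. The kernel obtained satisfies $|A_M|\le1$ and $|A_M-A_M^0|\le\eta/5$, so the double integral changes by less than $\eta$. The total variation of its measure is at most $\eta^{-C}$.\qed

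\subsection{Proof of Prop.~\ref{prop:RF}}

Use Sec.~\ref{sec:hard} with $S=\lceil\sqrt{qd}\rceil$ and $k=\lfloor qd/(192C_0S)\rfloor$. It suffices to obtain the bound $4e^{-2k}$. If $k=0$, two distinct Dirac masses will do, so assume $k\ge1$.

Fix $\Psi$. On $\cube^d$, let $\Psi_M(x)=\Psi(M,x_M)$ and $F=\EE_M\Psi_M$. The Fourier coefficient $\hat\Psi_M(J)$ vanishes unless $J\subset M$. By Cauchy--Schwarz, $\|\hat F(J)\|^2\le p^{|J|}\EE_M\|\hat\Psi_M(J)\|^2$, so Parseval's identity gives $\sum_Jp^{-|J|}\|\hat F(J)\|^2\le1$. For uniform $z$,
\[
\EE_z\norm{\EE_{P_z}F-\EE_{Q_z}F}^2=\sum_Jb_{|J|}^2\|\hat F(J)\|^2\le\max_jp^jb_j^2,\qquad b_j=\int(1-2\theta)^j\dd(\lambda_0-\lambda_1).
\]
Taylor's formula and the matching moments give $|b_j|\le2\binom jk(2\Theta)^k$. Also $\binom jkp^{j/2}\le(1-\sqrt p)^{-k}\le(2/q)^k$, since binomial probabilities are at most one. Hence $p^{j/2}|b_j|\le2(4\Theta/q)^k\le2e^{-k}$. Average over $\Psi$ and choose the best $z$.\qed

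\subsection{Proof of Th.~\ref{thm:match}}

\paragraph{Part (i).} Let $\tau\in(0,1)$, and draw $\gamma$ uniformly in $[\tau,2\tau]$. Map each observed entry $x$ to $e^{\mathrm i\gamma x}/\gamma$. The Gaussian kernel of the plane between the images of $x$ and $x+v$ is $\kappa_\gamma(v)=\exp(-(1-\cos\gamma v)/\gamma^2)$.

If $|v|\le\pi/(2\tau)$, then $|\kappa_\gamma(v)-e^{-v^2/2}|\le\frac{\gamma^2v^4}{24}e^{-2v^2/\pi^2}=O(\tau^2)$. Otherwise, the reduction $t\in[-\pi,\pi]$ of $\gamma v$ modulo $2\pi$ has density at most $1$, and $\kappa_\gamma(v)\le e^{-t^2/(2\pi^2\tau^2)}$. So $\EE\kappa_\gamma(v)$ and $e^{-v^2/2}$ are both $O(\tau)$. Rounding the images to $\lceil\tau^{-2}\rceil$ equally spaced points of the circle changes the kernel by a further $O(\tau)$.

The squared MMD of the quantized distributions thus differs from $\MMD^2(P,Q)$ by $O(d\tau)$ in mean absolute value. Take $\tau$ to be a small multiple of $\Delta^2/d$. Then their MMD is at least $\Delta/2$ with probability $0.95$. Run the detector of Th.~\ref{thm:upper} for size $\Delta/2$ on the quantized stream. Its detection probability is at least $0.95\cdot4/5>3/4$. It stores a number of samples independent of $d$, each with $O(d\log(2d/\Delta))$ bits.

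\paragraph{Part (ii).} Let $C_1\ge1$ be the constant of Lemma~\ref{lem:NS}. Split $[d]$ into $m=\lceil(4C_1d/S)^2\rceil\le d$ blocks of size at most $2d/m$, and let $j=\lfloor C_1\sqrt m\rfloor=O(d/S)$. Write $\kappa_J$ for the Gaussian kernel on the coordinates in $J$. Substitute the block kernels in the polynomial of Lemma~\ref{lem:NS}, whose error bound extends to $[0,1]^m$ by multilinearity. This gives
\[
\Big|\kappa-\sum_Jc_J\kappa_J\Big|\le\frac1{32},\qquad\sum_J|c_J|\le W=2^{j+1}(m+1)^j,
\]
where $J$ ranges over unions of at most $j$ blocks, so that $|J|\le S/2$. The bound on the coefficients follows from M\"obius inversion. Let $\delta=1/(64W)$. If $\MMD(P,Q)\ge1/2$, then $\iint\kappa_J\dd\mu\dd\mu\ge8\delta$ for some $J$. Hence, for some $z\in\cube^J$,
\begin{equation}\label{eq:leaf}
|\EE_P\kappa_J(z,\cdot)-\EE_Q\kappa_J(z,\cdot)|\ge4\delta.
\end{equation}

\emph{A fingerprint.} For each $J$, consider the binary tree of prefixes of the strings in $\cube^J$. Give a prefix $z$ on the coordinates $J'$ the value $u_P(z)=\EE_P\kappa_{J'}(z,\cdot)$. Values do not increase along branches. If $u_P(z)\ge\delta/2$, then with probability at least $\delta/4$ a sample is within Hamming distance $r=\frac12\log(4/\delta)$ of $z$ on $J'$. Each level of each tree thus has at most $(4/\delta)(d+1)^r$ such nodes. Their total number is at most some $N=\exp(O(j\log^2d))$ that does not depend on $P$.

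Using the seed, give each leaf an independent random sign, and let $\Phi(P)$ be the signed sum of $(u_P-2\delta)_+$ over the leaves of all trees. By \eqref{eq:leaf}, $|\Phi(P)-\Phi(Q)|\ge2\delta$ with probability at least $1/2$. With four independent copies of $\Phi$, at least one has this property with probability at least $15/16$.

\emph{Estimating the fingerprint.} A \emph{pass} explores the trees depth first, and expands a node when its estimated value is at least $\delta$. Each value is estimated by averaging $\prod_{i\in J'\cap M}(1-a_i(z,x)/p)$ over fresh samples. This quantity is unbiased by \eqref{eq:mask}, and lies in $[-1,1]$ since $p\ge1/2$. With $n_0=O((N/\delta)^2\log N)$ samples and $O(\log(N/\delta))$ bits of precision, the error is at most $\delta/(10N)$, except with probability $1/(300N)$.

If all estimates are this accurate, the pass visits at most $3N$ nodes, including every leaf of value above $2\delta$. It then computes each copy of $\Phi$ within $0.4\delta$. We allot exactly $3Nn_0$ time steps to each pass, and abort it if it overruns. A pass without a change succeeds with probability at least $0.99$.

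\emph{The detector.} At the end of pass $i+1$, raise a flag if some copy differs by more than $\delta$ from its value in pass $i-1$. Take $B=\nu_0=6Nn_0$. An interval of length $B$ contains two comparisons, so the level is at most $0.04$. After a change, one of them compares a pass under $P$ with a pass under $Q$, and raises a flag with probability at least $15/16-0.02$. We have $\log B=O((d/S)\log^2d)$. The state consists of the current prefix, which takes at most $S/2$ bits, and of $O((d/S)\log^2d)$ further bits. The latter is at most $S/2$ when $S\ge C\sqrt d\log d$.\qed

\subsection{Proof of Th.~\ref{thm:lower}}

Fix $P,Q$ with $\MMD(P,Q)\ge\Delta$. The samples up to time $\nu$ have the same law with or without a change. A detector therefore gives a randomized test of $\bar P^{\otimes B}$ against $\bar Q^{\otimes B}$, with level $\alpha$ and power $3/4$. By Stein's lemma, $\Gamma\ge1/\KL(\bar Q\|\bar P)$.

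\paragraph{Part (i).} Let $P$ and $Q$ give weights $(\frac12,\frac12)$ and $(\frac12+\delta,\frac12-\delta)$ to the points $0$ and $Le_1$. Then $\MMD^2\to2\delta^2$ as $L\to\infty$, and
\[
\KL(\bar Q\|\bar P)=p\sum_{j\ge1}\frac{(2\delta)^{2j}}{2j(2j-1)}\le p\,(2\delta^2+3.1\,\delta^4).
\]
Take $2\delta^2$ slightly above $\Delta^2$, and $L$ large.

\paragraph{Part (ii).} Define $\lambda$ by $e^{-\lambda/2}=5\Lambda\Delta$, where $\Lambda=\lambda+4$. Since $\Delta\le1/50$, we have $\lambda\ge1$ and $\Lambda\le2\log(1/\Delta)$. Consider
\[
F(\zeta)=(1-\zeta)^2\exp\Big(\frac\lambda2-\frac\lambda{1-\zeta}\Big)=\sum_{j\ge0}c_j\zeta^j.
\]
On the unit disc, $\mathrm{Re}\frac1{1-\zeta}\ge\frac12$, so $|F'|\le\Lambda$. By Parseval and Cauchy--Schwarz, $\norm c_1\le2\Lambda$. Moreover $\sum_jc_j=0$ and $c_0=e^{-\lambda/2}$.

Let $r=p+p^2/\lambda<1$. Thinning a count, by keeping each unit with probability $r$, maps the sequence $c$ to the sequence $c'$ with generating function $F(1-r+r\zeta)$. The value of this function at $0$ and its derivative on the disc are bounded by $\Lambda\sqrt E$, where $E=e^{-\lambda(1/r-1)}\le e^{1-\lambda q/p}$. By Parseval,
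\[
\sum_j(j+1)(j+2)c_j'^2\le3\sum_j(1+j^2)c_j'^2\le9\Lambda^2E.
\]
The law with weights $1/((j+1)(j+2))=\int_0^1(1-v)v^j\dd v$ is a mixture of geometric laws. Thinning maps a geometric law to a geometric law with $r$ times the mean, so this mixture is the thinning of some law $\tau$. Define two probability laws on $\mathbb N$ by
\[
\pi=\frac{|c|}{2\norm c_1}+\frac\tau2,\qquad\pi'=\pi+\frac c{4\Lambda}.
\]
The $\chi^2$-divergence of $\pi'$ from $\pi$ is at most $1/2$. After thinning, it is at most $9E/8$.

To sample from $P$ (resp.\ $Q$), draw a number of balls from $\pi$ (resp.\ $\pi'$), throw them uniformly into $d$ bins, and multiply the vector of counts by $L$. As $L\to\infty$, $\int\kappa(0,\cdot)\dd\mu\to c_0/(4\Lambda)=5\Delta/4$. So $\MMD(P,Q)\ge\Delta$ for large $L$. Given the mask, the observation can be generated from the number of balls thinned with probability $|M|/d$. Data processing, the bound $\KL\le\chi^2$, Hoeffding's inequality and $d\ge\lambda^3/p^5$ give
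\[
\KL(\bar Q\|\bar P)\le\tfrac98E+\tfrac12\PP(|M|>rd)\le4e^{-\lambda q/p}\le4\big(10\Delta\log(1/\Delta)\big)^{2q/p}.\tag*{\qed}
\]

\section{Third-party technical results}

Besides the inequalities of Hoeffding and Pinsker, and Stein's lemma, the proofs use the following known facts.

\begin{lemma}[\textbf{Hypercontractivity} (\cite{OD}, Ch.~9)]\label{lem:bonami}
For $F:\cube^n\to\RR$ and $\delta\in[0,1]$, we have $\sum_J\delta^{|J|}\hat F(J)^2\le(\EE|F|^{1+\delta})^{2/(1+\delta)}$, where $\hat F(J)=\EE_s[F(s)\prod_{l\in J}s_l]$.
\end{lemma}

\begin{lemma}[\textbf{Whitney's inequality}, with the constant of~\cite{Sendov}]\label{lem:whitney}
Let $\varphi$ be continuous on a compact interval. Assume that $|\sum_{j=0}^k(-1)^j\binom kj\varphi(\theta+jh)|\le\epsilon$ whenever $\theta$ and $\theta+kh$ lie in the interval. Then $\varphi$ is uniformly within $6\epsilon$ of a polynomial of degree less than $k$.
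\end{lemma}

\begin{lemma}[\textbf{Approximate degree of AND}~\cite{NS}]\label{lem:NS}
There is a universal $C_1$ such that, for every $m$, some multilinear polynomial of degree at most $C_1\sqrt m$ is within $1/32$ of $u_1\cdots u_m$ on $\{0,1\}^m$.
\end{lemma}

\begin{lemma}[\textbf{Delyon's inequality}~\cite{Delyon}]\label{lem:delyon}
For every real $t$, we have $\exp(t-t^2/6)\le1+t+t^2/3$.
\end{lemma}

\end{document}
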